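# Sampling Lower Bounds for Tubal Rank Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Factorization methods for tensor completion need the tubal rank of the data. Zhou, Lu, Lin and Zhang [1] estimate it from the observed entries by a rule that has no guarantee. We ask how many entries any rule needs. Fix $r\ge2$ and consider $n_1\times n_2\times n_3$ tensors with $n_1,n_2\ge r$, bounded moments and tubal rank at most $r$, whose last component carries at least a small fixed energy. We prove that identifying the rank takes $\Omega(n_3^{1-1/(2r-1)}/\log n_3)$ entries, even if they are noiseless and chosen adaptively. When the Fourier slices are i.i.d. from an unknown law invariant under phase and conjugation, this is tight up to the logarithm. For uniformly random entries, with $n_1,n_2$ polynomially bounded in $n_3$, we show that the worst-case cost is $\Theta(\sqrt{n_1n_2}\,n_3^{1-1/(2r)})$.**

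***Index Terms*—Tensor Completion, Tubal Rank, Rank Estimation, Query Complexity.**

## I. Introduction

The t-product [2] treats a 3-way tensor as a matrix whose entries are tubes, multiplied by circular convolution. The resulting rank, the tubal rank, is widely used to model images and videos. An $n_1\times n_2\times n_3$ tensor of tubal rank $r$ has $r(n_1+n_2-r)n_3$ degrees of freedom. Under incoherence conditions, nuclear norm minimization completes it from about that many random entries, up to logarithmic factors [3]–[5].

Factorization methods are cheaper per iteration. They solve

$$\min_{\mathcal X,\mathcal Y}\ \|P_\Omega(\mathcal X*\mathcal Y-\mathcal M)\|_F^2,\tag{1}$$

where the inner size of the factors should equal the tubal rank. The method of [6] takes this number as input. A main contribution of Zhou *et al.* [1] is to estimate it from $P_\Omega(\mathcal M)$, by shrinking the factors when a spectral gap appears. The evidence for this rule is experimental, and it leaves open how few entries a better rule could use.

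For matrices, rank is much cheaper than completion. It can be tested from a number of chosen entries that does not depend on the matrix size [7], [8], and spectra can be estimated below the completion threshold [9], [10]. For tubal rank, however, each entry mixes all $n_3$ Fourier slices.

In this paper we show that this mixing forces a cost polynomial in $n_3$, with an exponent determined by the rank. For fixed $r\ge2$, bounded moments and a small fixed rank gap (Section III-A), our contributions are as follows.

(1) Every algorithm needs $\Omega(n_3^{1-1/(2r-1)}/\log n_3)$ entries, even if it chooses them adaptively and sees their exact values.

(2) If the Fourier slices are i.i.d. from an unknown symmetric law, $O(n_3^{1-1/(2r-1)})$ nonadaptive entries suffice. The exponent is therefore exact in this model, which contains the synthetic data of [1].

(3) Under uniform sampling, as in [1], the worst-case cost is $\Theta(\sqrt{n_1n_2}\,n_3^{1-1/(2r)})$ for polynomially bounded $n_1,n_2$. The upper bound needs no incoherence of the singular vectors.

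## II. Notations and Preliminaries

### A. Notations

Write $N=n_3$, $n=\sqrt{n_1n_2}$, $L=\log(n_1n_2N)$ and $\omega=\exp(2\pi\sqrt{-1}/N)$. The Fourier slices of a real tensor $\mathcal M$ are

$$\tilde M_k=N^{-1/2}\sum_{t\in\mathbb Z_N}\mathcal M(:,:,t)\,\omega^{-kt},\qquad k\in\mathbb Z_N.$$

They satisfy $\tilde M_{-k}=\overline{\tilde M_k}$. Put $K=\{k:0<k<N/2\}$. The frequency $0$, and $N/2$ if $N$ is even, are *self-conjugate*. A *phase* is a uniform point of the unit circle, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Positive constants $c,C$ may change from line to line, and subscripts show their dependence.

### B. Basic Knowledge

**Definition 1. (Tubal rank and gap)** The tubal rank of $\mathcal M$ is $\max_k\operatorname{rank}\tilde M_k$. For a matrix $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

$$\tau_s(X)=\frac1{n_1n_2}\sum_{l\ge s}\sigma_l^2,\qquad \Delta_s(\mathcal M)=\frac1N\sum_k\tau_s(\tilde M_k).$$

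Thus $\Delta_s$ is the mean squared error of the best approximation of tubal rank less than $s$.

Let $\Lambda_aX$ be the vector of all $a\times a$ minors of $X$. By the Cauchy–Binet formula, $D_a(X):=\|\Lambda_aX\|^2=\sum_{|I|=a}\prod_{l\in I}\sigma_l^2$. We set $D_0=1$.

**Lemma 1.** *Let $x=\sum_{l\ge s}\sigma_l^2$. Then $(a+1)D_{a+1}\ge xD_a$ for $0\le a<s$, and $D_s\le xD_1^{s-1}$.*

*Proof.* We have $(a+1)D_{a+1}=\sum_{|I|=a}(\prod_{l\in I}\sigma_l^2)\sum_{l\notin I}\sigma_l^2$, and the inner sum is at least $x$. The second bound holds because every set of $s$ indices contains one that is at least $s$. ∎

We also use two published inequalities.

**Fact 1.** [11] *Let $x_1,\dots,x_l\in[-1,1]^D$, with $l,m\le D$ and $D\ge2$. Write $\|B\|_{(m)}$ for the largest operator norm of a principal submatrix of $B$ of size at most $m$. For independent random signs $\epsilon_i$,*

$$\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^\top\Big\|_{(m)}\le C\sqrt m\,\log^2D\,\Big\|\sum_ix_ix_i^\top\Big\|_{(m)}^{1/2}.$$

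**Fact 2.** [12] *A continuous martingale $W$ started at $0$ satisfies $\|W_t\|_q\le2\sqrt q\,\|\langle W\rangle_t^{1/2}\|_q$ for $q\ge2$.*

## III. Sampling Bounds for Tubal Rank Estimation

We formulate the problem, state the three theorems, and compare them with prior work. The proofs are in the supplementary material below.

### A. Formulation of Rank Estimation

An estimator can miss a component that is very weak or lives on very few entries. We exclude these cases by a gap condition and a moment condition.

**Definition 2. (Worst-case class)** $\mathsf W_s(\delta)$ is the set of real tensors of tubal rank $s$ with $\sum\mathcal M_{ijt}^4\le n_1n_2N$ and $\Delta_s(\mathcal M)\ge\delta$.

**Definition 3. (Random class)** $\mathsf R_s(\delta)$ is the set of laws of real random tensors with the following properties.

- The slices $\tilde M_k$, $0\le k\le N/2$, are independent and have rank at most $s$.
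- Their entries satisfy $\|\tilde M_k(i,j)\|_q\le q$ for all $q\ge2$.
- The slices with $k\in K$ are copies of one random matrix $X$ with $\mathbb E\tau_s(X)\ge\delta$.
- The matrices $\bar X$ and $zX$, for every $|z|=1$, have the same law as $X$.

An algorithm *solves* $\mathsf W(r,\delta)$ if, for every $1\le s\le r$ and every input in $\mathsf W_s(\delta)$, it outputs $s$ with probability at least $2/3$. Solving $\mathsf R(r,\delta)$ is defined in the same way, with the probability including the draw of the tensor. Algorithms know $r$ and $\delta$, may be randomized, and have unlimited computing power. Throughout, $r\ge2$ and $n_1,n_2\ge r$.

### B. Lower Bound for Adaptive Queries

**Theorem 1.** *There are $\delta_r,c_r,N_r>0$ such that the following holds for $0<\delta\le\delta_r$ and $N\ge N_r$. If an adaptive algorithm reads at most $m$ entries and solves $\mathsf W(r,\delta)$ or $\mathsf R(r,\delta)$, then*

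$$m\ge c_r\,N^{1-1/(2r-1)}/\log N.$$

The proof uses random slices of ranks $r-1$ and $r$ that agree in law on any $2r-1$ entries. Half of the frequencies hold Gaussian slices of rank one. These act as observation noise but do not raise the tubal rank.

### C. Estimation from Consecutive Frames

In the random class, we estimate the mean squared minors of $X$ through its cumulants. Write $X^+=X$ and $X^-=\bar X$. For matrix positions $p_1,\dots,p_d$ and signs $\epsilon\in\{\pm1\}^d$, let $\kappa_\epsilon$ be the joint cumulant of $X^{\epsilon_1}_{p_1},\dots,X^{\epsilon_d}_{p_d}$. By phase invariance it vanishes unless $\epsilon$ is *balanced*, meaning $\sum_a\epsilon_a=0$.

For balanced $\epsilon$, let $\mathcal T$ consist of those $t\in\{1,\dots,T\}^d$ that are orthogonal to $\epsilon$ and to no nonzero vector of $\{0,\pm1\}^d$ other than $\pm\epsilon$. Define

$$\hat\kappa_\epsilon=\frac{N^{d/2-1}}{|\mathcal T|}\sum_{t\in\mathcal T}\prod_{a=1}^d\mathcal M_{p_a,t_a}.\tag{2}$$

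**Algorithm 1** Rank Estimation from Consecutive Frames

**Input:** $r$, $\delta$, a number $B$ of repetitions and a number $T$ of frames.

For each $s\le r$, repeat $B$ times:

1. Choose uniform sets $I$ of $s$ rows and $J$ of $s$ columns. Read $\mathcal M(I,J,1{:}T)$.
2. Express $\mathbb E|\det X[I,J]|^2$ as a polynomial in balanced cumulants, and estimate it by substituting (2).

**Output:** the largest $s$ for which some estimate exceeds $\delta^s/4$ (or $0$ if there is none).

**Theorem 2.** *Fix $r$ and $0<\delta\le1$. There are $B,C$ depending only on $r,\delta$ such that Algorithm 1 with $T=\lceil CN^{1-1/(2r-1)}\rceil$ solves $\mathsf R(r,\delta)$ for all $N\ge N_{r,\delta}$. It reads $O_{r,\delta}(N^{1-1/(2r-1)})$ entries.*

### D. Estimation under Uniform Sampling

Now let $\Omega$ contain each entry independently with probability $p$, and put $m=pn_1n_2N$.

**Theorem 3.** *Under uniform sampling the following hold.*

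*(1) For all $N\ge1$ and $\delta>0$, if $m\ge C_r\,nN^{1-1/(2r)}/\delta$, then some algorithm solves $\mathsf W(r,\delta)$ with success probability $0.9$. It runs in polynomial time for fixed $r$.*

*(2) If $0<\delta\le\delta_r$, $N\ge C_rL^5$ and*

$$m\le c_r\min\Big\{\frac{nN^{1-1/(2r)}}{\delta},\ \frac{\max(n_1,n_2)N}{L^4}\Big\},$$

*then no algorithm solves $\mathsf W(r,\delta)$ or $\mathsf R(r,\delta)$.*

Under the hypotheses of (2), the two bounds match up to a factor depending only on $r$ whenever $\delta\ge L^4N^{-1/(2r)}$. The rule of [1] estimates the ranks of all slices and hence the tubal rank. Part (2) therefore limits that rule and every replacement for it.

### E. Differences from Prior Work

We know of no earlier bounds with these exponents. The closest results differ as follows.

(1) The guarantees in [3]–[5] reveal the rank by recovering the tensor, so they use at least as many entries as its degrees of freedom. Rank determination through completability is studied for other tensor formats in [13]. Our upper bounds lie polynomially below the degrees of freedom.

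(2) Matrix rank testing [7], [8], formulated in Hamming distance, has a cost independent of the dimensions. Theorem 1 rules this out for tubal rank under our gap condition.

(3) Khetan and Oh [9] and Kong and Valiant [10] estimate spectral moments of one matrix by unbiased polynomials. Theorem 3(1) uses this idea, and must also pool dependent slices of very different energies. Estimator (2) is in the tradition of polyspectra [14].

Several ideas in the lower bounds have earlier sources. Matching the collision statistics of two weight vectors appears in support size estimation [15]. Calculating in the convolution algebra of signed measures goes back to Le Cam; see Roos [16].

Bounding an adaptive algorithm degree by degree is the method behind the Forrelation lower bounds [17]–[19]. If only the largest moment is used, that calculation stops at the exponent $1-1/r$ here. Inequality (6) below supplies the improvement to $1-1/(2r-1)$.

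## IV. Synthetic Examples

The results are asymptotic and the constants are not optimized, so we give examples in place of experiments.

*The data of [1].* Let $\mathcal A,\mathcal B$ be standard Gaussian tensors of inner size $r$, and let $\mathcal M=\mathcal A*\mathcal B/\sqrt{rN}$. Then $\tilde M_k=\tilde A_k\tilde B_k/\sqrt r$ is a product of Gaussian matrices, which gives the independence, symmetry and moment conditions of Definition 3.

Splitting the factors into $r\times r$ blocks gives $\mathbb E\sigma_r^2(\tilde A_k)\ge c_rn_1$ and $\mathbb E\sigma_r^2(\tilde B_k)\ge c_rn_2$. Hence this law lies in $\mathsf R_r(\delta)$ for some $\delta$ depending only on $r$, and Theorem 2 applies. The lower bounds concern the whole class rather than this one law.

*Cubes.* For $n_1=n_2=n_3=N$ and small fixed $\delta$, the orders are as follows.

| | $r=2$ | $r=3$ | fixed $r$ |
|---|---|---|---|
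| Degrees of freedom | $N^2$ | $N^2$ | $N^2$ |
| Uniform entries, class $\mathsf W$ | $N^{7/4}$ | $N^{11/6}$ | $N^{2-1/(2r)}$ |
| Chosen entries, class $\mathsf R$, up to $\log N$ | $N^{2/3}$ | $N^{4/5}$ | $N^{1-1/(2r-1)}$ |

*Four tubes.* For $n_1=n_2=r=2$ in the random class, $O(N^{2/3})$ consecutive frames suffice, while uniform sampling needs $\Omega(N^{3/4})$ entries. So the choice of sampling times alone gives a polynomial gain.

## V. Conclusion

For fixed rank and gap, we determined the exponent of tubal rank estimation in two settings: adaptive queries in the random class, and uniform sampling in the worst-case class.

One gap remains. For chosen entries in the worst-case class with fixed $n_1,n_2$, our bounds place the exponent between $1-1/(2r-1)$ and $1-1/(2r)$. These intervals are disjoint for different $r$, so each additional rank costs polynomially more. We do not determine the exact value.

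## Supplementary Material

### A. The Hard Instances

**Lemma 2.** *There is $\beta=\beta_r>0$ such that, for all $n_1,n_2\ge r$, there are laws $\pi_0,\pi_1$ on $n_1\times n_2$ matrices with the following properties.*

*(1) Each entry is a phase, and both laws are invariant under conjugation and unit scalars.*

*(2) Any $2r-1$ entries have the same joint law under $\pi_0$ and $\pi_1$.*

*(3) Under $\pi_b$, with $s=r-1+b$, we have $\operatorname{rank}X\le s$ and $\mathbb E\tau_s(X)\ge\beta$.*

*Proof.* Let $w^0$ list the roots of

$$P(x)=\prod_{l=0}^{r-1}\Big(x-\frac{2l}{r(r-1)}\Big).$$

They are simple and sum to $1$. One is zero and the others are positive. For small $\varepsilon>0$, the roots $w^1$ of $P(x)-\varepsilon P'(0)$ are all real and positive. The elementary symmetric polynomials of degree below $r$ agree on $w^0$ and $w^1$. Hence so do all symmetric polynomials of degree below $r$.

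Give each row $i$ an independent label $c_i$ with distribution $w^b$. With independent phases $u_i$ and $v_{cj}$, set

$$X_{ij}=u_i\,v_{c_ij}.\tag{3}$$

Property (1) and the rank bound are immediate.

The law of any $r-1$ rows is determined by the law of their partition by labels. The probability of each partition is a symmetric polynomial in $w^b$ of degree $r-1$, so it does not depend on $b$. Among $2r-1$ positions, at most $r-1$ rows contain two or more. Because of the $u_i$, the entries in the remaining rows are independent phases, independent of the rest. This proves (2).

Let $\Pi$ be the product of the $s$ positive weights. With probability at least $\Pi$, a given set of $s$ rows has distinct labels. An $s\times s$ minor on those rows then has mean square $s!\ge1$. Thus $\mathbb ED_s\ge(n_1n_2/s^2)^s\Pi$. Since $D_1=n_1n_2$, Lemma 1 gives $\mathbb E\tau_s\ge s^{-2s}\Pi$. ∎

Let $A\ge2$ be a large absolute constant. Set $\delta_r=\beta/(128A^2)$ and $\theta^2=\delta/\delta_r\le1$. For $b\in\{0,1\}$, choose slices independently as follows.

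- Each $k\in K$ is *masking* with probability $1/2$. Its slice is $2gv^\top$, where $g$ is standard complex Gaussian and $v$ has independent phases.
- Self-conjugate frequencies are always masking, with $g$ real Gaussian and $v$ a vector of random signs.
- The other frequencies in $K$ form a set $K'$. Each has slice $\theta X$, $X\sim\pi_b$, with probability $1/4$, and slice $0$ otherwise.

Extend by conjugation. Let $\mathcal G$ be the tensor formed by the masking slices and $\mathcal S$ the tensor formed by the others. Put $\mathcal M^b=(\mathcal G+\mathcal S)/A$.

**Lemma 3.** *Let $N\ge N_r$ and $s=r-1+b$. The law of $\mathcal M^b$ lies in $\mathsf R_s(\delta)$, and $\mathcal M^b\in\mathsf W_s(\delta)$ with probability at least $0.98$. This remains true if $\mathcal M^b$ is built at size $r\times r\times N$ and enlarged by repeating each row at least $\lfloor n_1/r\rfloor$ times and each column at least $\lfloor n_2/r\rfloor$ times.*

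*Proof.* The rank, symmetry and $L^q$ conditions follow from the construction. For $k\in K$ we have $\mathbb E\tau_s(\tilde M_k)\ge\theta^2\beta/(8A^2)=16\delta$.

Each entry of $\mathcal G+\mathcal S$ is a sum of at most $N$ independent symmetric variables with fourth moments $O(N^{-2})$. Hence $\mathbb E(\mathcal M^b_{ijt})^4\le0.01$ for large $A$. By Markov's inequality, the fourth moment condition holds with probability $0.99$.

Next, $\Delta_s\ge\frac{2\theta^2}{A^2N}\sum_{k\in K}Y_k$ for independent $Y_k\in[0,1]$ of mean at least $\beta/8$. Since $|K|\ge N/4$, Chebyshev's inequality gives $\Delta_s\ge4\delta$ with probability $0.99$. This also forces the tubal rank to equal $s$.

Enlarging preserves ranks and entrywise moments. It multiplies each $\sigma_l^2$ by at least $n_1n_2/(4r^2)$, so it reduces $\tau_s$ by a factor of at most $4$. ∎

Say that an algorithm *accepts* when it outputs $r$. If it solves either problem, its acceptance probabilities on $\mathcal M^1$ and $\mathcal M^0$ differ by at least $2\cdot\frac23\cdot0.98-1>0.3$. We will contradict this. The factor $1/A$ plays no further role.

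### B. Two Reductions

Let $\mathcal Z$ have independent standard Gaussian entries. Write $\gamma$ for its law and $\varphi$ for the standard normal density. Put $m_0=\lfloor cN/\log^4(n_2N)\rfloor$ with a small absolute $c$.

**Lemma 4.** *With probability at least $0.99$ over $K'$ and the masking vectors $v$, the following holds conditionally on them. An adaptive algorithm that reads at most $m_0$ entries of each horizontal slice of $\mathcal S+\mathcal G$ can be simulated exactly from the same queries to $\mathcal S+\mathcal Z$. The simulator does not depend on $\mathcal S$.*

*Proof.* Conditionally, the horizontal slices of $\mathcal G$ are independent centered Gaussians with a common covariance

$$\Sigma_0=\frac8N\sum_{0\le k\le N/2}(x_kx_k^\top+y_ky_k^\top).$$

For masking $k\in K$, the vectors $x_k,y_k$ are the real and imaginary parts of $(v_j\omega^{kt})_{j,t}$. For self-conjugate $k$ they carry an extra factor $1/\sqrt2$, and for $k\in K'$ they are zero. The summands are independent. If all frequencies were masking, the mean would be $4I$. Therefore $2I\preceq\mathbb E\Sigma_0\preceq4I$.

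Let $\zeta=\mathbb E\|\Sigma_0-\mathbb E\Sigma_0\|_{(m_0)}$. Symmetrization and Fact 1 give

$$\zeta\le C\sqrt{m_0/N}\,\log^2(n_2N)\,(4+\zeta)^{1/2},$$

so $\zeta\le0.01$. By Markov's inequality, with probability $0.99$ the covariance $\Sigma_Q$ of $\mathcal G$ satisfies $\Sigma_Q\succ I$ on every allowed list $Q$ of distinct queries.

The Gaussian densities $\nu_Q$ with covariance $\Sigma_Q-I$ are consistent under taking sublists. At each query, the simulator draws a new coordinate $w_l$ from $\nu_Q$ conditioned on the earlier coordinates, and adds it to the entry of $\mathcal S+\mathcal Z$.

Fix $\mathcal S$ and the algorithm's random choices. The answers $y$ determine the list $Q=(e_1,e_2,\dots)$, and the joint density of $(w,y)$ is

$$\nu_Q(w)\prod_l\varphi(y_l-\mathcal S_{e_l}-w_l).$$

Integrating over $w$ gives the density of $\mathcal N(\mathcal S_Q,\Sigma_Q)$ at $y$. By the chain rule, this is also the density of the answers on $\mathcal S+\mathcal G$. ∎

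Now fix $K'$, and let $\mu_b$ be the law of $\mathcal S$ under hypothesis $b$. Let $\mathcal F$ be the set of acceptance probability functions of the algorithms under consideration: either those with $m$ adaptive queries, or those with uniform sampling at rate $p$. For a signed measure $\eta$ on tensors, define

$$\|\eta\|_{\mathcal F}=\sup_{\Phi\in\mathcal F}\Big|\int\Phi\,d(\eta\star\gamma)\Big|,$$

where $\star$ denotes convolution of measures. Since $\mathcal F$ is closed under translation of the input, convolution with a probability measure does not increase this seminorm.

Let $\rho_{k,b}$ be the law of the tensor with entries $2\theta N^{-1/2}\operatorname{Re}(X_{ij}\omega^{kt})$, where $X\sim\pi_b$. For $u\in[0,1]$ and $h\ge1$, put

$$\rho_{k,u}=(1-u)\rho_{k,0}+u\rho_{k,1},\qquad \eta_{k,h}=(\rho_{k,1}-\rho_{k,0})\star\rho_{k,u}^{\star(h-1)},\qquad \eta_h=\sum_{k\in K'}\eta_{k,h}.$$

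These measures have two properties.

- **(P1)** $\eta_{k,h}$ is a difference of two probability measures on tensors of the form $a_{ijt}=\operatorname{Re}(z_{ij}\omega^{kt})$, where $|z_{ij}|\le\alpha:=2h\theta/\sqrt N$.
- **(P2)** Every function of at most $2r-1$ entries has integral zero against $\eta_{k,h}$, by Lemma 2(2).

**Lemma 5.** *With $H=\lceil2\log N\rceil$,*

$$\|\mu_1-\mu_0\|_{\mathcal F}\le\sum_{h=1}^H3^{-h}\sup_u\|\eta_h\|_{\mathcal F}+\frac1N.\tag{4}$$

*Proof.* Let $\mathbf 1$ be the point mass at the zero tensor. Let $\mu_u$ be the convolution over $k\in K'$ of $\frac34\mathbf 1+\frac14\rho_{k,u}$. Each factor has the convolution inverse $\frac43\sum_{j\ge0}(-\frac13)^j\rho_{k,u}^{\star j}$, a series that converges in total variation. The product rule gives

$$\frac{d\mu_u}{du}=\mu_u\star\sum_{h\ge1}(-1)^{h-1}3^{-h}\eta_h.$$

Take the seminorm, discard the factor $\mu_u$, and integrate over $u$. For $h>H$, use $\|\eta_h\|_{\mathcal F}\le2|K'|\le N$. ∎

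### C. Proof of Theorem 1

By the enlargement in Lemma 3, we may take $n_1=n_2=r$. Suppose $m\le cN^{1-1/(2r-1)}/\log N$ with $c\le1$. For large $N$ we have $m\le m_0$, so Lemma 4 applies. It suffices to bound (4) by $0.1$.

*Step 1: the likelihood ratio.* Fix $h\le H$, $u$, and a deterministic algorithm making exactly $m$ distinct queries. On input $\mathcal Z$, its answers are independent standard Gaussians. Realize them as the unit increments of a Brownian motion $B$ on $[0,m]$. For $t\in(l-1,l]$, let $e(t)$ be the $l$-th query. This process is predictable.

The likelihood ratio of the answers on input $a+\mathcal Z$ is

$$\mathcal E(a)=\exp\Big(\int_0^ma_{e(t)}\,dB_t-\frac12\int_0^ma_{e(t)}^2\,dt\Big)=\sum_{d\ge0}I_d(m),$$

where $I_0=1$ and $I_d(t)=\int_0^tI_{d-1}(t')\,a_{e(t')}\,dB_{t'}$. Since $\|I_d(m)\|_2^2\le(\alpha^2m)^d/d!$, the series converges in $L^2$ uniformly in $a$. Put $J_d=\int I_d(m)\,d\eta_h(a)$. By (P2), $J_d=0$ for $d<2r$. Hence

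$$\Big|\int\Phi\,d(\eta_h\star\gamma)\Big|\le\sum_{d\ge2r}\|J_d\|_2.\tag{5}$$

*Step 2: orthogonality of the frequencies.* Let $w(e_1,\dots,e_d)=\int a_{e_1}\cdots a_{e_d}\,d\eta_h(a)$. Fix $e_2,\dots,e_d$ and a tube $(i,j)$. By (P1),

$$w((i,j,t),e_2,\dots,e_d)=\sum_{k\in K'}\operatorname{Re}(z_k\omega^{kt}),\qquad |z_k|\le2\alpha^d.$$

The sum of its squares over $t$ is $\frac N2\sum_k|z_k|^2\le N^2\alpha^{2d}$. There are $r^2$ tubes, so

$$\sum_{e_1}w(e_1,\dots,e_d)^2\le r^2N^2\alpha^{2d}.\tag{6}$$

*Step 3: the cost of adaptivity.* Set $W_0=w$ and define

$$W_l(t;e_{l+1},\dots,e_d)=\int_0^tW_{l-1}(t';e(t'),e_{l+1},\dots,e_d)\,dB_{t'}.$$

By induction, $W_l(t;e_{l+1},\dots,e_d)=\int I_l(t)\,a_{e_{l+1}}\cdots a_{e_d}\,d\eta_h(a)$. In particular $J_d=W_d(m)$.

Let $q=\log(r^2N)$, and let $b_l$ be the supremum of $\|W_l\|_q$ over all times and all deterministic indices. Each entry is queried at most once, so (6) bounds the quadratic variation of $W_1$. Fact 2 gives $b_1\le2\sqrt q\,rN\alpha^d$.

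The random index $e(t)$ takes at most $r^2N$ values, so

$$\|W_{l-1}(t;e(t),\dots)\|_q\le(r^2N)^{1/q}\,b_{l-1}\le3b_{l-1}.$$

Fact 2 and Minkowski's inequality then give $b_l\le6\sqrt{qm}\,b_{l-1}$. At the last level, the Itô isometry gives $\|J_d\|_2\le3\sqrt m\,b_{d-1}$. Therefore

$$\|J_d\|_2\le rN\alpha\,x^{d-1},\qquad x=6\alpha\sqrt{qm}.$$

*Step 4: summation.* For large $N$ we have $q\le2\log N$, and so $x\le17h\sqrt c\,N^{-1/(4r-2)}\le1/2$. By (5),

$$\|\eta_h\|_{\mathcal F}\le2rN\alpha\,x^{2r-1}\le4rh\,(17h\sqrt c)^{2r-1}.$$

Since $\sum_h3^{-h}h^{2r}$ converges, (4) is at most $0.1$ for small $c=c_r$ and large $N$. With Lemma 4, the acceptance probabilities differ by at most $0.11$, a contradiction. ∎

### D. Proof of Theorem 2

Implied constants here depend only on $r$. For large $N$ we have $4rT<N$. A relation modulo $N$ with coefficients $\pm1$ among at most $4r$ sampled times is then a relation over the integers.

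Cumulants are multilinear and add over independent summands. Conjugation invariance gives $\kappa_\epsilon=\kappa_{-\epsilon}$. Also, $\sum_{k\in\pm K}\omega^{kt}=N\cdot1[t\equiv0]+O(1)$. Hence, for $l\le4r$,

$$\operatorname{cum}(\mathcal M_{p_1,t_1},\dots,\mathcal M_{p_l,t_l})=N^{-l/2}\Big(\frac N2\sum_{\epsilon\ \mathrm{balanced}}\kappa_\epsilon\,1[\epsilon\cdot t=0]+O(1)\Big).\tag{7}$$

The error term includes the self-conjugate slices, and every $\kappa_\epsilon$ is $O(1)$.

Fix a balanced $\epsilon$ of length $d\le2r$. By Cauchy–Schwarz, $\epsilon\cdot t=0$ has at least $T^{d-1}/d$ solutions. Each further relation removes at most $T^{d-2}$ of them. Thus $|\mathcal T|\ge c_rT^{d-1}$.

*Bias.* For $t\in\mathcal T$, expand the expected product in (2) over set partitions. By (7), the partition with one block gives $N^{1-d/2}\kappa_\epsilon+O(N^{-d/2})$. No proper block satisfies a relation, so all other partitions give $O(N^{-d/2})$. Hence $\mathbb E\hat\kappa_\epsilon=\kappa_\epsilon+O(1/N)$.

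*Variance.* The covariance of the products at $t$ and $t'$ is a sum over those partitions of the $2d$ factors in which some block meets both halves. Expand each block by (7). A term in which $b$ blocks use an indicator has size $O(N^{b-d})$ and imposes $b$ relations with disjoint supports. These blocks have at least two elements, so $b\le d$.

The relation $\epsilon\cdot t=0$ is linearly independent of these $b$ relations. Otherwise the first half would be a union of blocks, and no block would meet both halves. So at most $T^{2d-b-1}$ pairs $(t,t')$ contribute, and

$$\operatorname{Var}\hat\kappa_\epsilon\le C_r\frac{N^{d-2}}{T^{2d-2}}\max_{b\le d}N^{b-d}T^{2d-b-1}=C_r\frac{N^{d-2}}{T^{d-1}}\le\frac{C_r}{C},$$

where $C\ge1$ is the constant in the choice of $T$.

*Correctness.* Let $F(I,J)=\mathbb E|\det X[I,J]|^2$, which lies in $[0,C_r]$. It vanishes when $s$ exceeds the index of the class. When $s$ equals that index, Lemma 1 and Jensen's inequality give $\mathbb ED_s\ge(n_1n_2\delta)^s/s!$. The average of $F$ over $I,J$ is then at least $\delta^s$.

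Consequently a fraction at least $\delta^s/(2C_r)$ of the pairs has $F\ge\delta^s/2$. Choose $B$ so that such a pair is drawn with probability $0.9$. Each $F$ is a fixed polynomial in bounded cumulants. For large $C$ and $N$, Chebyshev's inequality therefore makes all $rB$ errors smaller than $\delta^r/4$ with probability $0.9$. On both events the output is correct. ∎

### E. Proof of Theorem 3(2)

By transposition, assume $n_1\ge n_2$. A horizontal slice contains on average $m/n_1\le m_0/6$ samples. By the Chernoff bound and $N\ge C_rL^5$, some slice exceeds $m_0$ with probability at most $n_12^{-m_0}\le0.01$. Let the algorithm reject in that case, and apply Lemma 4. It again suffices to bound (4) by $0.1$.

Put $\lambda=\theta^2pn$. The hypothesis gives $\lambda\le(c_r/\delta_r)N^{-1/(2r)}$. Fix $u$ and $h\le H$. For large $N$ we have $\alpha\le1$.

*Step 1: a second moment.* Under either probability measure in (P1), each entry has the law of $\xi=2\theta N^{-1/2}\sum_{l\le h}\operatorname{Re}z_l$, with independent phases $z_l$. Let $f(y)=\mathbb E\varphi(y-\xi)$ and

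$$\psi(a,a')=\int\frac{\varphi(y-a)\varphi(y-a')}{f(y)}\,dy-1=\int\frac{(\varphi(y-a)-f(y))(\varphi(y-a')-f(y))}{f(y)}\,dy.$$

Then $\mathbb E\psi(\xi,a')=0$ for each $a'$.

For $|a|\le\alpha$, Taylor's formula gives $\varphi(y-a)/\varphi(y)=1+ay+O(\alpha^2\exp(2|y|))$. Since $\xi$ is symmetric, $f/\varphi=1+O(\alpha^2\exp(2|y|))$ and $f/\varphi\ge\exp(-1/2)$. Substituting,

$$\psi(a,a')=aa'+O(\alpha^3)\qquad(|a|,|a'|\le\alpha).\tag{8}$$

Apply Cauchy–Schwarz with the reference density $\prod_{e\in\Omega}f(y_e)$, and average over $\Omega$. This gives

$$\|\eta_h\|_{\mathcal F}^2\le\sum_{k,k'\in K'}F_{kk'}(p),\qquad F_{kk'}(z)=\iint\prod_e\big(1+z\psi(a_e,a'_e)\big)\,d\eta_{k,h}(a)\,d\eta_{k',h}(a').$$

By (P2), each polynomial $F_{kk'}$ vanishes to order $2r$ at $0$.

*Step 2: a bound on a disk.* Let $g_{ij}=\sum_t\psi(a_{ijt},a'_{ijt})$ and $U=\sum_{i,j}g_{ij}$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. So the product has modulus at most

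$$\exp\big(U\operatorname{Re}z+C|z|^2n^2N\alpha^4\big).\tag{9}$$

By (8), $|g_{ij}|\le\Gamma$, where $\Gamma=CN\alpha^2$ if $k=k'$. If $k\ne k'$, then $\sum_ta_{ijt}a'_{ijt}=0$, and we may take $\Gamma=CN\alpha^3$.

The measure $\eta_{k,h}\otimes\eta_{k',h}$ is a signed sum of four probability measures. Under each, condition on which of $\pi_0,\pi_1$ generated each of the $2h$ matrices. By (3), $g_{ij}$ is a function of the variables of row $i$ and of column $j$, and the variables of different rows and columns are independent. Given either the row variables or the column variables, the $2h$ matrix entries at $(i,j)$ are independent phases. So $g_{ij}$ has conditional mean zero in both cases.

Symmetrize over rows and then over columns, and compare the random signs with Gaussians. For real $x$ with $|x|n\Gamma\le1/5$, we obtain

$$\mathbb E\exp(xU)\le\mathbb E\exp\Big(4x\sum_{i,j}\epsilon_i\epsilon'_jg_{ij}\Big)\le\mathbb E\det(I-16x^2gg^\top)^{-1/2}\le(1-16x^2n^2\Gamma^2)^{-1/2}\le2.$$

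Let $R=(C_1h^3\theta^2n)^{-1}$ with a large absolute $C_1$. Consider the disk of radius $R$ if $k=k'$, and of radius $R\sqrt N$ otherwise. On that disk, $|z|n\Gamma\le1/5$ and the second term in the exponent of (9) is at most $1/2$. Hence $|F_{kk'}|\le14$ there.

*Step 3: summation.* For large $N$ we have $p/R=C_1h^3\lambda\le1$. The Schwarz lemma gives

$$\|\eta_h\|_{\mathcal F}^2\le14\,(N+N^{2-r})(C_1h^3\lambda)^{2r}\le28\,(C_1h^3c_r/\delta_r)^{2r}.$$

Thus (4) is at most $0.1$ for small $c_r$ and large $N$. The acceptance probabilities differ by at most $0.13$, a contradiction. ∎

### F. Proof of Theorem 3(1)

*The statistic.* Define $q$ by $(1-q)^{4r}=1-p$, so that $q\ge p/(4r)$. Assign each entry of $\Omega$ to subsamples using $4r$ independent Bernoulli($q$) choices, conditioned on at least one success. This produces $4r$ independent samples of rate $q$.

Let $A_k=\sqrt{q/n}\,\tilde M_k$. For a subsample $\Omega'$, let $Y_k=A_k+E_k$ be the $k$-th Fourier slice of $(qn)^{-1/2}P_{\Omega'}(\mathcal M)$. For each $a\le r$, use two fresh subsamples to form

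$$T_a(k)=\operatorname{Re}\langle\Lambda_aY_k,\Lambda_aY'_k\rangle,$$

and two more to form an independent copy $T'_a(k)$. Write $D_a(k)=D_a(A_k)$ and set

$$V_a=\sum_{b=0}^aD_b,\qquad \hat V_a=1+\sum_{b=1}^a(|T_b|+|T'_b|),\qquad U_s=\sum_k\frac{T_s(k)}{\hat V_{s-1}(k)}.$$

The algorithm returns the largest $s\le r$ with $U_s>C_*\sqrt N$, where $C_*$ depends only on $r$. This takes polynomial time for fixed $r$.

**Lemma 6.** *For fixed weights $w_k\ge0$, put $S=\sum_kw_kD_a(k)$ and $R^2=\sum_kw_k^2V_{a-1}(k)^2$. Then $\sum_kw_kT_a(k)$ has mean $S$ and variance at most $C_r(R^2+RS)$.*

*Proof.* Errors in different tubes are independent and centered. Within one tube,

$$\mathbb E\,E_k(i,j)\overline{E_{k'}(i,j)}=c_{ij}(k-k'),\qquad c_{ij}(l)=\frac{1-q}{nN}\sum_t\mathcal M_{ijt}^2\,\omega^{-lt}.$$

Let $u(l)=\sum_{i,j}|c_{ij}(l)|^2$. Parseval's identity and the fourth moment condition give $\sum_lu(l)\le1$.

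Each monomial of a minor is a product over a matching of distinct tubes. Distinct minors of the errors are therefore centered and uncorrelated. The cross-covariance of $\Lambda_bE_k$ and $\Lambda_bE_{k'}$ is diagonal, and its entries are the $b\times b$ permanents of the matrix $c(k-k')$. By Cauchy–Schwarz, its squared Frobenius norm is at most $u(k-k')^b\le u(k-k')$.

The Laplace expansion gives

$$\Lambda_aY_k=\Lambda_aA_k+\sum_{b=1}^aL_{k,b}\,\Lambda_bE_k$$

with deterministic linear maps $L_{k,b}$. Each coordinate of the $b$-th term has $\binom ab^2$ summands, so Cauchy–Schwarz gives $\|L_{k,b}\|^2\le\binom ab^2D_{a-b}(k)$.

Let $Z=(\sqrt{w_k}\,\Lambda_aY_k)_k$ have covariance $\Sigma$, and put $y_k=w_kV_{a-1}(k)$. The bounds above, with $\sum_b\binom ab^2\le4^a$, give

$$\|\Sigma\|_F^2\le16^a\sum_{k,k'}y_ky_{k'}\,u(k-k')\le16^aR^2.$$

Finally, $\|\mathbb EZ\|^2=S$. For an independent copy $Z'$, the variable $\langle Z,Z'\rangle$ has mean $S$ and variance at most $\|\Sigma\|_F^2+2\|\Sigma\|_FS$. ∎

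**Lemma 7.** *For every $k$ and $a\le r$, we have $\mathbb E\hat V_a\le C_rV_a$ and $\mathbb E\hat V_a^{-2}\le C_rV_a^{-2}$.*

*Proof.* Lemma 6 with one nonzero weight gives $\operatorname{Var}T_a\le C_rV_{a-1}V_a$. This proves the first bound.

We prove the second by induction, starting from $\hat V_0=V_0=1$. If $D_a\le V_{a-1}$, use $V_a\le2V_{a-1}$ and $\hat V_a\ge\hat V_{a-1}$. Otherwise $V_a\le2D_a$. By Chebyshev's inequality, both $|T_a|$ and $|T'_a|$ are below $D_a/2$ with probability at most $C_r(V_{a-1}/V_a)^2$. This event is independent of $\hat V_{a-1}$, so

$$\mathbb E\hat V_a^{-2}\le16V_a^{-2}+C_r(V_{a-1}/V_a)^2\,\mathbb E\hat V_{a-1}^{-2}.\qquad∎$$

Now condition on the weights $w_k=1/\hat V_{s-1}(k)$, which are independent of $T_s$, and apply Lemma 6 with $a=s$. Lemma 7 gives $\mathbb ER^2\le C_rN$. By the inequalities of Markov and Chebyshev, we can choose $C_*$ so that, with probability $0.95$,

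$$|U_s-S_s|\le S_s/2+C_*\sqrt N\quad\text{for all }s\le r,\qquad S_s=\sum_k\frac{D_s(k)}{\hat V_{s-1}(k)}.$$

If $s$ exceeds the tubal rank, then $S_s=0$ and $s$ is not returned. It remains to show that, for the true rank $s$, we have $S_s>4C_*\sqrt N$ with probability $0.95$.

Let $S^0=\sum_kD_s(k)/V_{s-1}(k)$. By Cauchy–Schwarz,

$$(S^0)^2\le S_s\sum_k\frac{D_s(k)\hat V_{s-1}(k)}{V_{s-1}(k)^2}.$$

The last sum has mean at most $C_rS^0$. Thus $S_s\ge c_rS^0$ with probability $0.95$.

Put $x_k=\sum_{l\ge s}\sigma_l^2(A_k)$. The average of the $x_k$ is $\bar x=qn\Delta_s(\mathcal M)$. Lemma 1 gives $D_s(k)/V_{s-1}(k)\ge c_r\min(x_k,x_k^s)$. The indices with $x_k\ge\bar x/2$ carry at least half of $\sum_kx_k$, so

$$S^0\ge c_rN\min(\bar x,\bar x^s).$$

For any $Q\ge1$, a large enough constant in the hypothesis gives $\bar x\ge QN^{-1/(2r)}\ge QN^{-1/(2s)}$. Then $S^0\ge c_rQ\sqrt N$, and a large $Q$ depending only on $r$ completes the proof. ∎
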